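# On the Computational Cost of Adapting to Invariance and Geometric Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoding a symmetry of the target in a kernel can divide the sample complexity of regression by the size of the group. We ask how much of this gain survives when the symmetry must be learned from data. Consider polynomials of degree $k\ge4$ on the sphere in $d$ dimensions that are invariant under the translations of a one- or two-dimensional periodic grid of prime side, where the positions of the coordinates on the grid are unknown. Exhaustive search recovers the full gain $d$. We prove that estimators of degree $D$ in the labels gain at most $O(D^{k/2})$. Conversely, a convex program of size $d^{O(D)}$ gains $\min\{d,D^{k/2}\}$, up to one logarithmic factor, on every invariant target. In the low-degree model of computation, an unknown translation symmetry is therefore worth at most a polylogarithmic factor to an efficient learner, and its full value costs time $\exp(\tilde\Theta(d^{2/k}))$. The convex program extends to arbitrary unknown permutation groups and to unknown geometric stability.

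## 1 Introduction

A learner who knows that the target function is invariant under a group $G$ can share information between inputs in the same orbit. For regression on the sphere $\mathbb S^{d-1}$, with $G$ permuting the coordinates, Bietti, Venturi and Bruna [1] showed that this asymptotically multiplies the effective sample size by $|G|$. They obtained related gains for targets that are only stable under a set of permutations. Their estimators are given the transformations in advance, and they close by asking whether one can adapt to the symmetries of the target instead.

In fixed dimension one may try every group. For large $d$ the question is difficult already for translations. Suppose that the pixels of all inputs have been shuffled by one unknown permutation. This is also the situation of a fully connected network with exchangeable initial weights, which treats all orderings of the pixels alike.

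A polynomial of degree $k$ has on the order of $d^k$ coefficients, so we say that an estimator has *gain* $\Gamma$ if its risk with $n$ samples is of order $d^k/(\Gamma n)$. Knowing the pixel positions gives gain $d$. Describing them takes only $O(d\log d)$ bits, so for $k\ge3$ exhaustive search also has gain $d$.

In this paper, we show that for $k\ge 4$ the gain available with computational budget $D$ is, up to a logarithm,
$$\Gamma(D)=\min\{d,\ D^{k/2}\}.$$
Our contributions are:

- No estimator of degree $D$ in the labels gains more than $O(\Gamma(D))$. At constant signal-to-noise ratio, estimators of degree $d^{o(1)}$ need $d^{k-o(1)}$ samples, as if there were no symmetry (Sections 3 and 4).
- An algorithm running in time $d^{O(D)}\mathrm{poly}(n)$ gains $\Omega(\Gamma(D)/\log d)$ on every invariant target. It learns a smoothing operator without identifying the group (Sections 3 and 5).
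- With exponent $(k-1)/2$ in place of $k/2$, the same method adapts to all permutation groups and all weighted sets of permutations at once (Section 5).

The lower bound treats the inverse group size as a complex variable. Cumulants involving $v$ coordinates vanish to order at least $(v-2)/2$ in this variable. The Schwarz lemma then replaces the group of size $d$ by a formal one of size $O(D)$, where counting gives the sharp exponent.

**Related work.** Gains from a known group are quantified in [1, 14, 17]. Soleymani et al. [16] discover an unknown subgroup in time polynomial in its index, which is $(d-1)!$ for translations inside the symmetric group. Li, Zhang and Arora [11] prove information-theoretic lower bounds of order $d$ for permutation-equivariant learners and $d^2$ for rotation-equivariant ones, while [13] gives a computational separation based on locality. The computational gaps for single-index models [5] and block models [12] can be read as costs of an unknown symmetry, but efficient methods still gain polynomial factors there.

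We start from the cumulant inequality of Schramm and Wein [15]. The closest technical work is that of Even, Giraud and Verzelen [9], who build on Féray [10] to bound cumulants under a random permutation and treat seriation of a band matrix. Our signal is a generic invariant tensor, and the cancellations we need come from linear relations in the group. Low-degree barriers for graph matching appear in [7], and subexponential trade-offs for sparse PCA in [8]. The use of rationality in an inverse dimension is close in spirit to [3]. Our algorithm draws on aggregation of linear smoothers [4] and on the idea, familiar from Sherali–Adams relaxations, of mixing local assignments.

## 2 Preliminaries

This section describes the regression model, the hidden symmetry, and the estimators covered by the lower bound.

**Statistical learning setup.** We observe $y_i=f^*(x_i)+\xi_i$ for $i\le n$. The $x_i$ are uniform on $\mathbb S^{d-1}$, the $\xi_i$ are standard Gaussian, and all are independent. The risk of $\hat f$ is $\mathbb E\|\hat f-f^*\|^2$, in $L^2$ of the uniform measure. Throughout, $k\ge2$ is fixed, $k_*=\max\{k,4\}$, and $d$ is large enough in terms of $k$. The positive constants $c,C$ depend only on $k$ and may change between occurrences.

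**Harmonic analysis on the sphere.** Let $N=\binom dk$. For each $k$-subset $S\subseteq[d]$, let $\phi_S$ be the monomial $\prod_{i\in S}x_i$ normalized in $L^2$. These are orthonormal spherical harmonics of degree $k$. They span most of the space $\mathcal P_k$ of polynomials of degree at most $k$ on the sphere, whose dimension is $N'=N+O(d^{k-1})$.

**Translations with an unknown layout.** Let $G=\mathbb Z_p^s$ with $p>k$ prime, and let $d=p^s$. A *layout* is a bijection $z:[d]\to G$. It defines the group $G_z$ of permutations $i\mapsto z^{-1}(z(i)+g)$, $g\in G$. Every nonzero $g$ has order $p>k$, so the $k$-subsets split into $N/d$ orbits of size $d$.

We use the following prior $\Pi_\eta$. Draw $z$ uniformly, draw an independent standard Gaussian for each orbit, and let $T_S$ be the value attached to the orbit of $S$. Set
$$f^*=\frac{\eta}{\sqrt N}\sum_S T_S\,\phi_S .$$
This target is $G_z$-invariant, and $\mathbb E\|f^*\|^2=\eta^2$.

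**Low-degree estimators.** An estimator has *degree $D$* if, for every value of the inputs and of its internal randomness, the map $y\mapsto\hat f$ is a polynomial of degree at most $D$. It may depend arbitrarily on the inputs and on the prior. Kernel ridge regression has degree one whenever its kernel and regularization are chosen without the labels.

Degree $D$ is a standard proxy for running time $\exp(\tilde\Theta(D))$ [19]. This correspondence is a heuristic with known exceptions [2], and none of our proofs assumes it.

## 3 Sample Complexity with an Unknown Layout

We first consider unlimited computation, and then bounded degree and time.

**Statistical cost of adaptation.** Standard model selection [6] shows that an unknown layout costs at most $O(d\log d)$ additional degrees of freedom.

**Proposition 1 (Exhaustive search).** *Let $n\ge Cd\log d$. There is an estimator such that, for every layout $z$, every $G_z$-invariant $f^*\in\mathcal P_k$ and every $\delta\in[1/d,1]$, with probability at least $1-2\delta$,*
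$$\|\hat f-f^*\|^2\le C(1+\|f^*\|^2)\,\frac{d^{k-1}+d\log d}{\delta n}.$$

**Computational cost of adaptation.** Our main lower bound is the following.

**Theorem 2 (Lower bound for low-degree estimators).** *Let $1\le D\le\min\{d/(8k),\,n^{1/k}\}$, and suppose that*
$$\rho:=\eta^2\,\frac{n+D\sqrt{nN}}{N}\le cD^{-k_*/2}.$$
*Under $\Pi_\eta$, every estimator of degree $D$ has risk at least $(1-C\rho)\eta^2$.*

The zero estimator has risk $\eta^2$, so almost nothing is learned when $\rho$ is small.

**Corollary 3 (Loss of the whole gain).** *Fix $\epsilon\in(0,1)$, and let $f^*\sim\Pi_1$ and $n=\lceil d^{k-\epsilon}\rceil$. As $d\to\infty$, the error of exhaustive search tends to zero in probability, while every estimator of degree $D\le d^{\epsilon/(k+5)}$ has risk at least $1-o(1)$.*

For comparison, estimating each coefficient by its empirical mean has degree one, ignores the symmetry, and has risk $O(d^k/n)$. At larger sample sizes we obtain the whole trade-off.

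**Theorem 4 (Trade-off between computation and samples).** *Let $k\ge4$, $s\in\{1,2\}$, $n\ge d^{k+1}$ and $D\ge2$.*

*(a) There is $\eta\le1$ such that, under $\Pi_\eta$, every estimator of degree $D$ satisfies*
$$\mathbb E\|\hat f-f^*\|^2\ge \frac{c\,d^k}{n\,\Gamma(D)}.$$

*(b) There is an algorithm running in time $d^{CD}\mathrm{poly}(n)$ such that, for every layout $z$ and every $G_z$-invariant $f^*\in\mathcal P_k$,*
$$\mathbb E\|\hat f-f^*\|^2\le \frac{C\,d^k\log d}{n\,\Gamma(D)}+\frac{\|f^*\|^2}{n}.$$

**Smoothness classes.** The lower bound also holds over bounded classes.

**Corollary 5 (Minimax lower bound).** *Let $\mathcal F$ contain all spherical harmonics of degree $k$ with norm at most $B$. If $1\le D\le d/(8k)$ and $n\ge D^2N$, then every estimator of degree $D$ has risk at least*
$$c\min\{B^2,\ d^k/(nD^{k_*/2})\}$$
*at some $f^*\in\mathcal F$ that is invariant under some $G_z$.*

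This applies to the source condition $f^*=T_K^rg$, $\|g\|\le C_{f^*}$, of [1]. There $B=C_{f^*}\mu_k^r$, where $\mu_k$ is the eigenvalue of the kernel operator $T_K$ in degree $k$.

**Learners that ignore the layout.** If an estimator commutes in distribution with relabelings of the coordinates, its risk under $\Pi_\eta$ given $z$ does not depend on $z$. Theorem 2 then holds for ordinary, unshuffled signals. For example, take a fully connected network of fixed depth and any width, with a fixed polynomial activation and i.i.d. initial weights in each layer. After $t$ gradient steps on the square loss it has degree $e^{O(t)}$, so Corollary 3 applies for $t=o(\log d)$.

## 4 Counting Additive Relations

In this section we bound the cumulants of $T$. This is the main step toward Theorem 2.

**Links.** A *link* $e=(S,S',\beta)$ consists of two $k$-sets and a bijection $\beta:S\to S'$ with no cycle, where fixed points count as cycles. Let $X_e$ be the indicator that $z(\beta(i))-z(i)$ is the same for all $i\in S$.

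Two distinct sets in one orbit differ by a unique translation, and the induced bijection has no cycle because $p>k$. Thus $\mathrm{Cov}(T_S,T_{S'}\mid z)=\sum_\beta X_{(S,S',\beta)}$ for $S\ne S'$. Write $\theta^e=\theta_S\theta_{S'}$, and let $\kappa$ denote joint cumulants. Integrating out the Gaussians gives
$$\log\mathbb E e^{\langle\theta,T\rangle}=\frac{|\theta|^2}2+\sum_{m\ge1}L_m(\theta),\qquad L_m=\frac1{2^mm!}\sum_{e_1,\dots,e_m}\kappa(X_{e_1},\dots,X_{e_m})\,\theta^{e_1}\cdots\theta^{e_m}.\tag{1}$$

**Moments as rational functions.** Let $(\varepsilon_i)$ be the standard basis of $\mathbb F_p^d$, and call the vectors $\varepsilon_i-\varepsilon_j$, $i\ne j$, *roots*. For a link $e$, put $r_i=\varepsilon_{\beta(i)}-\varepsilon_i$ and
$$W_e=\mathrm{span}\{r_i-r_j: i,j\in S\}.$$
Then $X_e=1$ exactly when $z\perp W_e$, meaning that $\sum_iw_iz(i)=0$ for all $w\in W_e$. Since $\beta$ has no cycle and $p>2$, the *generator* $r_i-r_j$, $i\neq j$, has support exactly $\{i,j,\beta(i),\beta(j)\}$. The support of $W_e$, that is, the union of the supports of its vectors, is therefore $S\cup S'$.

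For a subspace $W$ and a set $R$ of roots with span $\langle R\rangle$, define
$$\mathrm{rk}_W(R)=\dim(W+\langle R\rangle)-\dim W,\qquad \chi_W(R;u)=\sum_{R'\subseteq R}(-1)^{|R'|}u^{\mathrm{rk}_W(R')}.$$
Let $V\supseteq\operatorname{supp}W$, and let $R_V$ contain one root for each pair in $V$. Independent uniform positions satisfy $z\perp W$ with probability $d^{-\dim W}$. Conditioning the positions in $V$ to be distinct and using inclusion–exclusion gives $\mathbb P(z\perp W)=M_W(1/d)$, where
$$M_W(u)=u^{\dim W}\,\frac{\chi_W(R_V;u)}{\chi_0(R_V;u)},\qquad \chi_0(R_V;u)=\prod_{i=0}^{|V|-1}(1-iu).\tag{2}$$
The function $M_W$ does not depend on $V$, since two choices agree at $u=p^{-s}$ for all large $s$. It is zero if $W$ contains a root.

The moment of a product of the $X_e$ is $M_W(1/d)$, with $W$ the sum of their spaces. The moment–cumulant formula thus extends each cumulant in (1) to a rational function $\kappa(e_1,\dots,e_m;u)$.

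**Proposition 6 (Order of vanishing).** *If $e_1,\dots,e_m$ involve $v$ coordinates in total, then $\kappa(e_1,\dots,e_m;u)$ vanishes at $u=0$ to order at least $(v-2)/2$.*

There are about $d^v$ ways to place these coordinates. Proposition 6 says that a squared cumulant cancels all but two of these powers of $d$, however large $m$ is. Equality holds for repetitions of a single link between disjoint sets.

For a polynomial $F=\sum_\alpha F_\alpha\theta^\alpha$, let $\|F\|_*^2=\sum_\alpha\alpha!\,|F_\alpha|^2$.

**Proposition 7 (Size of the cumulants).** *For $1\le m\le d/(4k)$,*
$$\|L_m\|_*^2\le d^2\,(Cm^{k_*})^m .$$

## 5 Beyond Translations: Learning the Smoothing Operator

The estimators of [1] average over given permutations. We learn an averaging operator from pieces that each involve only $O(D)$ coordinates. One choice of pieces yields Theorem 4(b), and another handles general geometric stability.

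**A convex program.** Least squares reduces regression to two observations $Y=\theta+\xi$ and $Y'=\theta+\xi'$ in $\mathbb R^N$, with independent standard Gaussian noises (Appendix D.2). Let $(A_\iota)_{\iota\in\mathcal I}$ be finitely many symmetric matrices with nonnegative entries, row sums at most $K_1$, and Frobenius norms at most $K_2$. For a budget $\Lambda$, set
$$\mathcal K=\Big\{A=\sum_\iota\lambda_\iota A_\iota:\ \lambda\ge0,\ \sum_\iota\lambda_\iota\le\Lambda,\ A\mathbf 1=\mathbf 1\Big\}.$$
We return $\hat\theta=\hat AY'$, where
$$\hat A\in\arg\min_{A\in\mathcal K}\ \langle Y,(I-A)Y\rangle+\operatorname{Tr}A+\|A\|_F^2 .\tag{3}$$
This is a convex quadratic program in $|\mathcal I|$ variables. Running times suppress the dependence on numerical precision.

**Lemma 8 (Oracle inequality).** *Let $t=\log(2|\mathcal I|)$. For every $\theta$ and every $A^*\in\mathcal K$,*
$$\mathbb E|\hat\theta-\theta|^2\le C\Big[\langle\theta,(I-A^*)\theta\rangle+\|A^*\|_F^2+\Lambda\big(K_2\sqrt t+K_1t\big)\Big].$$

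**Unknown geometric stability.** Now let $d$ be any large integer. As in [1], consider probability distributions $h$ on permutations with $h(\sigma)=h(\sigma^{-1})$. Let $\gamma(h)$ be the probability that two independent draws from $h$ send a uniformly random $k$-set to the same set. If $h$ is uniform on a group, $\gamma(h)$ is the fraction of multilinear harmonics that are invariant, the analogue of $\gamma_d(k)$ in [1].

**Theorem 9 (Adaptation to geometric stability).** *Let $k\le D\le d$ and $n\ge d^{k+1}$. There is an algorithm running in time $d^{CD}\mathrm{poly}(n)$ such that, for every $f^*\in L^2$ and every $h$ as above,*
$$\mathbb E\|\hat f-f^*\|^2\le C\Big[\mathrm{dist}(f^*,\mathcal P_k)^2+\mathbb E_{\sigma\sim h}\|f^*\circ\sigma-f^*\|^2+\frac{d^k}{n}\Big(\gamma(h)+\frac1d+\frac{\log d}{D^{(k-1)/2}}\Big)\Big]+\frac{\|f^*\|^2}n .$$

The algorithm is not given $h$. It competes with the best balance between the instability of the target and the gain from smoothing.

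## 6 Discussion and Conclusion

The question of adaptation raised in [1] has different statistical and computational answers. An unknown translation group can be exploited at almost no cost in samples. In the low-degree model, however, realizing a gain $\Gamma\le d$ costs time $\exp(\tilde\Theta(\Gamma^{2/k}))$ for $k\ge4$. Building the symmetry into the estimator saves this computation.

The lower bounds concern polynomial estimators, so they are evidence of hardness for general algorithms and not a proof of it. The upper bounds are algorithms, and the two sides match under the usual identification of degree with the logarithm of running time. For $k=2,3$ our bound on the gain is $O(D^2)$, which we do not claim is sharp. Grids of composite side and non-abelian groups remain open, because Proposition 6 uses linear algebra over a field.

# Appendix

Appendix A collects standard facts. Appendices B, C and D prove the results of Sections 3, 4 and 5, except that Theorem 4(b) is proved in Appendix D.

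## A Background on Harmonics and Cumulants

Write $\phi=(\phi_S)_S$. The squared normalizing constant of $\phi_S$ is $d(d+2)\cdots(d+2k-2)$. Maclaurin's inequality gives $\sum_S\prod_{i\in S}x_i^2\le Nd^{-k}$ on the sphere, so $|\phi(x)|^2\le2N$ for large $d$.

A homogeneous polynomial $f$ of degree $k$ satisfies
$$\|f\|_{L^b}\le(b-1)^{k/2}\|f\|_{L^2},\qquad b\ge2.\tag{4}$$
This is Gaussian hypercontractivity. It passes to the sphere by polar decomposition, since the radial factor has a larger norm in $L^b$ than in $L^2$. Summing over harmonic components gives $\|f\|_{L^4}\le C\|f\|$ on $\mathcal P_k$.

If $F=\langle K,\theta^{\otimes j}\rangle$ with $K$ a symmetric tensor, then $\|F\|_*^2=j!\,|K|^2$. Symmetrization is an orthogonal projection. Hence, for homogeneous $F$ and $F_i$ of degrees $j$ and $j_i$,
$$\sum_S\|\partial_SF\|_*^2=j\|F\|_*^2,\qquad \Big\|\prod_iF_i\Big\|_*^2\le\Big(\sum_ij_i\Big)!\ \prod_i\frac{\|F_i\|_*^2}{j_i!}.\tag{5}$$

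Finally, we use [15, Theorem 2.2]. Let $y=Z+\xi$, where $\xi$ is standard Gaussian and independent of $(X,Z)$, the variable $X$ is scalar, and all moments are finite. Every polynomial $Q$ of degree at most $D$ satisfies
$$\mathbb E(Q(y)-X)^2\ge\mathbb EX^2-\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!,\tag{6}$$
where $\kappa_\alpha$ is the joint cumulant of $X$ and $\alpha_i$ copies of each $Z_i$.

## B Proofs for Section 3 (Sample Complexity with an Unknown Layout)

### B.1 Proof of Proposition 1 (exhaustive search)

By (4), $\mathbb E[y^2g(x)^2]\le H:=C(1+\|f^*\|^2)$ for every unit $g\in\mathcal P_k$. For each layout $z'$, the invariant subspace of $\mathcal P_k$ has dimension at most $N/d+N'-N\le Cd^{k-1}$. Use half of the sample to estimate the coefficients in an orthonormal basis of this subspace by empirical means, and call the result $\hat f_{z'}$. By Markov's inequality, the true layout satisfies $\|\hat f_z-f^*\|^2\le CHd^{k-1}/(\delta n)$ with probability at least $1-\delta$.

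There are at most $(d!)^2$ normalized nonzero differences $g$ between candidates. Apply median-of-means with $Cd\log d$ blocks to the other half of the sample. With probability at least $1-1/d$, this gives estimates $\hat m(g)$ of all the $\langle f^*,g\rangle$ with error at most $a=C\sqrt{Hd\log d/n}$.

Choose $\hat z$ to minimize $\max_g|\langle\hat f_{z'},g\rangle-\hat m(g)|$. The minimum is at most $\|\hat f_z-f^*\|+a$. Testing in the direction of $\hat f_{\hat z}-\hat f_z$ gives $\|\hat f_{\hat z}-\hat f_z\|\le2\|\hat f_z-f^*\|+2a$. ∎

### B.2 Proof of Theorem 2 (lower bound)

Let $\Phi$ be the $n\times N$ matrix with rows $\phi(x_i)$.

**Lemma 10 (Random design).** *If $F$ is homogeneous of degree $j\le n^{1/k}$, then*
$$\mathbb E\|F(\Phi^\top\cdot)\|_*^2\le(n+Cj\sqrt{nN})^j\|F\|_*^2 .$$

*Proof.* It suffices to bound the operator norm of $\mathbb E(\Phi^\top\Phi)^{\otimes j}$. Expand over $j$-tuples of samples and group them by their pattern of equalities. The norm is at most $\sum\prod_Bn\alpha_{|B|}$, where the sum runs over partitions of $[j]$ into blocks $B$ and $\alpha_b=\|\mathbb E(\phi\phi^\top)^{\otimes b}\|$.

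We have $\alpha_1=1$. In general, $\alpha_b$ is the norm of the integral operator with kernel $\langle\phi(x),\phi(x')\rangle^b$. For $2\le b\le j$, the Schur test and (4) give $\alpha_b\le(2b^kN)^{b/2}$. Since $n\ge b^k$,
$$n\alpha_b\le b^k(2nN)^{b/2}\le(C\sqrt{nN})^b .$$
At most $\binom ji j^i$ partitions have exactly $i$ elements outside singleton blocks. The binomial theorem finishes the proof. ∎

Condition on the inputs and on the randomness of the estimator. Then $y=Z+\xi$ with $Z=a\Phi T$ and $a=\eta/\sqrt N$. By Bessel's inequality, $\|\hat f-f^*\|^2\ge a^2\sum_S(Q_S(y)-T_S)^2$ for some polynomials $Q_S$ of degree at most $D$.

Apply (6) with $X=T_S$. The series $\sum_\alpha\kappa_\alpha b^\alpha/\alpha!$ is the derivative $\partial_S$ of (1), evaluated at $\theta=a\Phi^\top b$. So the sum in (6) is the squared $\|\cdot\|_*$ norm of this series truncated at degree $D$.

Put $\tilde L_1=L_1+|\theta|^2/2$, and $\tilde L_m=L_m$ for $m\ge2$. Proposition 7 and $d^2\le CN$ give $\|\tilde L_m\|_*^2\le N(Cm^{k_*})^m$. Now average over the inputs, using Lemma 10 and (5):
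$$1-\frac{\mathbb E\|\hat f-f^*\|^2}{\eta^2}\le\frac1N\sum_{2m-1\le D}2m\,(C\rho)^{2m-1}\|\tilde L_m\|_*^2\le C\rho\sum_{m\ge1}m^{k_*+1}\big(C\rho^2D^{k_*}\big)^{m-1}.$$
If the constant $c$ in the theorem is small enough, then $C\rho^2D^{k_*}\le1/2$ and the last sum is bounded. ∎

### B.3 Proofs of Corollary 3 and Theorem 4(a) (loss of the gain)

In Corollary 3 we have $\rho\le CDd^{-\epsilon/2}$. Since $k_*+2<k+5$, it follows that $\rho D^{k_*/2}\to0$, and Theorem 2 applies. The claim about exhaustive search follows from Proposition 1.

For Theorem 4(a), first let $D\le d^{2/k}$. Then $D\le\sqrt d$, $D^k\le n$ and $D^2N\le n$, so $\rho\le2\eta^2n/N$. Taking $\eta^2=cN/(nD^{k/2})$ in Theorem 2 gives risk at least $\eta^2/2$.

If $D>d^{2/k}$, put $\nu=N/d$ and $\eta^2=\nu/n$, and reveal $z$ to the estimator. This is a linear model with $\nu$ orthonormal features and prior covariance $I/n$. If $\Psi$ is its design matrix, the Bayes risk is $\mathbb E\operatorname{Tr}(nI+\Psi^\top\Psi)^{-1}$. By Jensen's inequality this is at least $\nu/(2n)$. ∎

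### B.4 Proof of Corollary 5 (bounded classes)

Take $\eta^2=c\min\{B^2,N/(nD^{k_*/2})\}$ with $c$ small, so that $2\eta\le B$. Since $n\ge N\ge D^k$, Theorem 2 gives risk at least $\eta^2/2$ under $\Pi_\eta$. Write $f^*=\eta RU$, where $\|U\|=1$ and $\nu R^2$ is an independent $\chi^2$ variable with $\nu=N/d\ge4D$ degrees of freedom.

Let $\epsilon$ be the supremum of the risk over the targets in the statement, which we may assume finite. Let $P(r)$ be the risk at $\eta rU$, averaged over $U$. Then $P$ is a polynomial of degree at most $2D$ with $0\le P\le\epsilon$ on $[-2,2]$. The extremal property of Chebyshev polynomials gives $P(r)\le\epsilon r^{2D}$ for $r\ge2$. Also $\mathbb ER^{4D}=\prod_{i<2D}(1+2i/\nu)\le4^D$. Therefore
$$\eta^2/2\le\mathbb EP(R)\le\epsilon\,(1+4^{-D}\mathbb ER^{4D})\le2\epsilon .\qquad∎$$

## C Proofs for Section 4 (Counting Additive Relations)

### C.1 Proof of Proposition 6 (order of vanishing)

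The proof is a cluster expansion. Lemma 11 bounds the support of a linearly connected set of links, by an argument in the style of ear decompositions. Lemmas 12 and 13 bound the support added when such sets interact.

Fix $e_1,\dots,e_m$, and let $V$ be the set of their $v$ coordinates. For $B\subseteq[m]$, put $W_B=\sum_{a\in B}W_{e_a}$. In this subsection, $|w|$ is the size of the support of a vector $w$. All our vectors have coordinate sum zero. Hence, in a subspace containing no root, every nonzero vector has $|w|\ge3$.

A nonempty $B$ is *indecomposable* if it has no partition into nonempty sets $B_1,B_2$ with $W_{B_1}\cap W_{B_2}=0$. Every set has a unique partition into indecomposable sets whose spaces form a direct sum. Existence follows by repeated splitting. Uniqueness holds because an indecomposable set cannot meet two blocks of such a partition. A *polymer* is an indecomposable $B$ such that $W_B$ contains no root.

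**Lemma 11 (Support of a polymer).** *If $B$ is a polymer and $0\ne w\in W_B$, then*
$$|\operatorname{supp}W_B|-2\dim W_B\le\min\{2,|w|-2\}\le|w|/2 .$$

*Proof.* Let $E$ be the set of generators of the links in $B$. We claim that $E$ cannot be split into two nonempty parts whose spans intersect trivially. In such a split, opposite vectors lie in the same part. So do $r_i-r_j$, $r_j-r_l$ and $r_l-r_i$, which are nonzero and sum to zero. All generators of a link therefore lie in one part, which contradicts indecomposability.

Start with $U=\langle w\rangle$. While $U\ne W_B$, we have $\langle E\setminus U\rangle\cap U\ne0$. This is clear if $E\cap U$ is empty, and otherwise follows from the claim. Choose a minimal $E'\subseteq E\setminus U$ whose span contains a nonzero $y\in U$. By minimality, every member of $E'$ has a nonzero coefficient in $y$, and adding $E'$ to $U$ raises the dimension by $|E'|-1$.

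The supports of the members of $E'$ have total size at most $4|E'|$. They cover the at least three coordinates of $y$, which lie in $\operatorname{supp}U$. Each new coordinate cancels in $y$, so it is covered at least twice. The number of new coordinates is thus at most $\lfloor(4|E'|-3)/2\rfloor=2(|E'|-1)$.

So $|\operatorname{supp}U|-2\dim U$ never exceeds its initial value $|w|-2$. Taking $w$ to be a generator gives the bound $2$. ∎

For a family $\mathcal N$ of disjoint polymers, put $W_{\mathcal N}=\sum_{B\in\mathcal N}W_B$ and $\delta(\mathcal N)=\sum_{B\in\mathcal N}\dim W_B$. Call $\mathcal N$ *free* if this sum of spaces is direct and contains no root. Subfamilies of free families are free.

**Lemma 12 (Support of a relation).** *Let $\mathcal N$ be free and nonempty, and let $y=\sum_{B\in\mathcal N}w_B$ with $0\ne w_B\in W_B$. If $|\operatorname{supp}y\setminus O|\le2$ for a set $O$ of coordinates, then $|\operatorname{supp}W_{\mathcal N}\setminus O|\le2\delta(\mathcal N)$.*

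*Proof.* Let $b$ be the number of coordinates outside $O$ that lie in the support of some $w_B$. All but at most two of them lie in at least two such supports. Since $|y|\ge3$, some support also meets $O$. Hence $\sum_B|w_B|\ge2b-1$. By Lemma 11,
$$|\operatorname{supp}W_{\mathcal N}\setminus O|\le b+\sum_B\big(|\operatorname{supp}W_B|-|w_B|\big)\le b+2\delta(\mathcal N)-\tfrac12\sum_B|w_B|\le2\delta(\mathcal N)+\tfrac12 .$$
The left side is an integer. ∎

We now work with formal power series in $u$. For a nonempty family $\mathcal H$ of disjoint polymers, define $\Delta(\mathcal H)$ as follows. If $\mathcal H$ is free, set
$$\log(1+\Delta(\mathcal H))=\sum_{\mathcal A\subseteq\mathcal H}(-1)^{|\mathcal H\setminus\mathcal A|}\log\chi_{W_{\mathcal A}}(R_V;u).\tag{7}$$
Each $\chi$ here has constant term one. If $\mathcal H$ is a minimal non-free family, set $\Delta(\mathcal H)=-1$. Otherwise set $\Delta(\mathcal H)=0$.

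By Möbius inversion, $\prod_{\emptyset\ne\mathcal H\subseteq\mathcal C}(1+\Delta(\mathcal H))$ equals $\chi_{W_{\mathcal C}}(R_V;u)/\chi_0(R_V;u)$ when $\mathcal C$ is free. It is zero when $\mathcal C$ is not free. By (2) and uniqueness of the decomposition, every $A\subseteq[m]$ satisfies
$$M_{W_A}(u)=\sum_{\mathcal C}u^{\delta(\mathcal C)}\prod_{\emptyset\ne\mathcal H\subseteq\mathcal C}(1+\Delta(\mathcal H)),$$
where $\mathcal C$ runs over partitions of $A$ into polymers.

Expanding the factors with $|\mathcal H|\ge2$ gives a sum over hypergraphs on $\mathcal C$, with weights that multiply over connected components. The cumulant is therefore the connected part:
$$\kappa(e_1,\dots,e_m;u)=\sum_{\mathcal C}u^{\delta(\mathcal C)}\prod_{B\in\mathcal C}\big(1+\Delta(\{B\})\big)\sum_{\mathfrak H}\prod_{\mathcal H\in\mathfrak H}\Delta(\mathcal H).\tag{8}$$
Here $\mathcal C$ partitions $[m]$ into polymers, and $\mathfrak H$ runs over connected hypergraphs on $\mathcal C$ with edges of size at least two.

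**Lemma 13 (Support of an interaction).** *Suppose that $\Delta(\mathcal H)$ is nonzero and has order $j$ at zero. If $\emptyset\ne\mathcal N\subsetneq\mathcal H$ and $O\supseteq\operatorname{supp}W_{\mathcal H\setminus\mathcal N}$, then*
$$|\operatorname{supp}W_{\mathcal N}\setminus O|\le2\delta(\mathcal N)+2j .$$

*Proof.* First let $\mathcal H$ be minimal non-free. There are $w_B\in W_B$, not all zero, whose sum over $\mathcal H$ is zero or a root. By minimality they are all nonzero, and $\mathcal N$ is free. Lemma 12 applies to $\sum_{B\in\mathcal N}w_B$.

Now let $\mathcal H$ be free. For $W$ containing no root, expand $\log\chi_W(R_V;u)$ in powers of $\chi_W-1$. Each term is indexed by a tuple $(R_1,\dots,R_b)$ of nonempty sets of roots and has order $\sum_i\mathrm{rk}_W(R_i)$. Let $\zeta_W(R)$ be the sum of the terms with $\bigcup_iR_i=R$. By subadditivity of rank, $\zeta_W(R)$ has order at least $\mathrm{rk}_W(R)$. It depends on $W$ only through $W\cap\langle R\rangle$.

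The series (7) has order $j$. So for some $R$, the coefficient of $u^j$ in
$$\sum_{\mathcal A\subseteq\mathcal H}(-1)^{|\mathcal H\setminus\mathcal A|}\zeta_{W_{\mathcal A}}(R)$$
is nonzero. This has two consequences.

1. We have $\mathrm{rk}_{W_{\mathcal H}}(R)\le j$, because $\mathrm{rk}_{W_{\mathcal H}}\le\mathrm{rk}_{W_{\mathcal A}}$ for all $\mathcal A\subseteq\mathcal H$.
2. For every $B\in\mathcal H$, some vector in $W_{\mathcal H}\cap\langle R\rangle$ has a nonzero component in $W_B$. Otherwise $W_{\mathcal A}\cap\langle R\rangle$ would be unchanged on removing $B$ from $\mathcal A$, and the terms would cancel in pairs.

Choose a basis $R_0\subseteq R$ of $\langle R\rangle$ modulo $W_{\mathcal H}$, and add its at most $2j$ coordinates to $O$. For each $r\in R$, subtract from $r$ the combination of $R_0$ that leaves a vector $y_r\in W_{\mathcal H}$. The $y_r$ span $W_{\mathcal H}\cap\langle R\rangle$, so every polymer has a nonzero component in some $y_r$.

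Go through the $y_r$ in turn. Let $\mathcal N'$ consist of the polymers of $\mathcal N$, not yet treated, in which $y_r$ has a nonzero component. The sum of these components agrees with $r$ outside the current $O$. By Lemma 12, adding $\operatorname{supp}W_{\mathcal N'}$ to $O$ adds at most $2\delta(\mathcal N')$ coordinates. Every polymer of $\mathcal N$ is treated exactly once, and summing proves the lemma. ∎

To finish, consider a nonzero term of (8). Start with any polymer $B\in\mathcal C$, which has at most $2\dim W_B+2$ coordinates by Lemma 11. While some polymer has not been reached, connectedness provides an edge $\mathcal H$ containing both reached and unreached polymers. Add its unreached polymers, and apply Lemma 13 with $O$ the coordinates reached so far. No edge is used twice, so
$$v\le2+2\delta(\mathcal C)+2\sum_{\mathcal H\in\mathfrak H}\operatorname{ord}\Delta(\mathcal H).$$
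The term therefore has order at least $(v-2)/2$. ∎

### C.2 Proof of Proposition 7 (size of the cumulants)

For a tuple $\mathbf e$ of links, let $W_{\mathbf e}$ be the sum of their spaces and $\theta^{\mathbf e}$ the product of their monomials.

**Step 1: adding one link.** Fix a $k$-set $S\subseteq[q]$ and a subspace $W$. We claim that, summing over links in $[q]$ that start at $S$,
$$\sum_eq^{-(\dim(W+W_e)-\dim W)}\,\mathbf 1\{W+W_e\text{ has no root}\}\le2^kq .\tag{9}$$
Fix $i_0\in S$. If the dimension increases by $t$, there is $J\subseteq S\setminus\{i_0\}$ of size $t$ such that $W+W_e=W+\langle r_i-r_{i_0}:i\in J\rangle$. Given $J$, there are at most $q^{t+1}$ choices for $\beta$ on $J\cup\{i_0\}$, and they determine this space. For any other $i$, we have $\varepsilon_{\beta(i)}\equiv\varepsilon_i+r_{i_0}$ modulo this space. Two solutions would differ by a root, so $\beta(i)$ is determined. Summing over $J$ proves (9).

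Reversing a link preserves its space, so the same bound holds for links that end at $S$.

**Step 2: counting pairs of tuples.** Let $q\le2kj$, let $\omega(\mathbf e)=q^{-\dim W_{\mathbf e}}\mathbf 1\{W_{\mathbf e}\text{ has no root}\}$, and let
$$F_{j,q}=\frac1{2^jj!}\sum_{\mathbf e}\omega(\mathbf e)\,\theta^{\mathbf e},$$
summed over $j$-tuples of links in $[q]$.

A tuple lists $2j$ sets. The inner product $\langle\theta^{\mathbf e},\theta^{\mathbf e'}\rangle_*$ counts the permutations $\pi$ of $2j$ slots that carry one list to the other. Fix $\pi$. The links of $\mathbf e$ and $\mathbf e'$ give two perfect matchings of the slots, whose union consists of $b=b(\pi)$ cycles.

To sum $\omega(\mathbf e)\omega(\mathbf e')$ over pairs compatible with $\pi$, choose the set in one slot of each cycle, then choose the links in order around that cycle. Both weights are products of the successive factors appearing in (9), each at most one. The first set has at most $q^k$ choices and the closing link at most $k!$. Every other link contributes at most $2^kq$ by (9). The total is at most
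$$(k!\,q^k)^b(2^kq)^{2j-b}\le C^jq^{2j}q^{(k-1)b}.$$
The standard count of matchings by cycles is $\sum_\pi x^{b(\pi)}=2^jj!\,x(x+2)\cdots(x+2j-2)$. Using $q\le2kj$, we obtain
$$\|F_{j,q}\|_*^2\le C^jq^{2j}(q^{k-1}+2j)^j/j!\le(Cq^2j^{k-2})^j .\tag{10}$$

**Step 3: moments at complex $u$.** Let $|u|=1/(2v)$, and let
$$\mathcal M_j=\frac1{2^jj!}\sum_{\mathbf e}M_{W_{\mathbf e}}(u)\,\theta^{\mathbf e},$$
summed over $j$-tuples of links in $[v]$.

Take $r\in R$. If $r\in W$, then $\chi_W(R;u)=0$. Otherwise $\chi_W(R;u)=\chi_W(R\setminus r;u)-u\,\chi_{W+\langle r\rangle}(R\setminus r;u)$. By induction, $|\chi_W(R;u)|\le(1+|u|)^{|R|}$. If $\mathbf e$ involves exactly $q\le v$ coordinates, (2) therefore gives
$$|M_{W_{\mathbf e}}(u)|\le2^qe^{q/4}|u|^{\dim W_{\mathbf e}}\le3^qv^{-\dim W_{\mathbf e}}.$$
When this moment is nonzero, $\mathbf e$ splits into at most $j$ polymers in direct sum, so $q\le2\dim W_{\mathbf e}+2j$ by Lemma 11. Consequently
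$$|M_{W_{\mathbf e}}(u)|\le3^q(q/v)^{q/2-j}\,\omega(\mathbf e).$$
Monomials involving different sets of coordinates are orthogonal. By (10) and $\binom vq\le(ev/q)^q$,
$$\|\mathcal M_j\|_*^2\le\sum_{q\le\min\{v,2kj\}}\binom vq9^q(q/v)^{q-2j}(Cq^2j^{k-2})^j\le(Cv^2j^{k-2})^j .\tag{11}$$

**Step 4: cumulants at complex $u$.** For $v\le2km$, define $L_{m,v}(u)$ as $L_m$ in (1), using the rational cumulants and only the tuples whose set of coordinates is exactly $[v]$. It is obtained by deleting monomials from the part of degree $2m$ of $\log(1+\sum_{j\ge1}\mathcal M_j)$.

That part is a combination, with coefficients at most one in absolute value, of the $2^{m-1}$ products $\prod_i\mathcal M_{m_i}$ with $\sum_im_i=m$. For $|u|=1/(2v)$, (5) and (11) give
$$\Big\|\prod_i\mathcal M_{m_i}\Big\|_*^2\le(2m)!\prod_i\frac{(Cv^2m_i^{k-2})^{m_i}}{(2m_i)!}\le(Cm^2v^2)^m\prod_im_i^{(k-4)m_i}\le(Cm^{k_*})^m .$$
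Hence $\|L_{m,v}(u)\|_*^2\le(Cm^{k_*})^m$ on this circle.

**Step 5: the Schwarz lemma.** By (2), $L_{m,v}$ is holomorphic on a neighborhood of the disc $|u|\le1/(2v)$. This disc contains $1/d$, since $2v\le4km\le d$. Proposition 6 and the Schwarz lemma for vector-valued functions give
$$\|L_{m,v}(1/d)\|_*^2\le(2v/d)^{v-2}(Cm^{k_*})^m .$$
Summing over sets of coordinates,
$$\|L_m\|_*^2=\sum_{v\le2km}\binom dv\|L_{m,v}(1/d)\|_*^2\le d^2(Cm^{k_*})^m\sum_{v\le2km}(2e)^v .$$
The last sum is at most $C^m$. ∎

## D Proofs for Section 5 (Learning the Smoothing Operator)

### D.1 Proof of Lemma 8 (oracle inequality)

The Laplacian $Q_\iota=\mathrm{diag}(A_\iota\mathbf 1)-A_\iota$ satisfies $0\preceq Q_\iota\preceq2K_1I$. For $A\in\mathcal K$ we have $I-A=\sum_\iota\lambda_\iota Q_\iota$ and $0\preceq I-A\preceq2I$. Put $\mathcal E(A)=\langle\theta,(I-A)\theta\rangle$ and, with $0/0=0$,
$$Z_1=\max_\iota|\langle\xi,A_\iota\xi\rangle-\operatorname{Tr}A_\iota|,\qquad Z_2=\max_\iota\frac{\langle\theta,Q_\iota\xi\rangle^2}{\langle\theta,Q_\iota\theta\rangle}.$$
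The Hanson–Wright inequality and a union bound give $\mathbb EZ_1\le C(K_2\sqrt t+K_1t)$. Each ratio in $Z_2$ is the square of a centered Gaussian of variance at most $2K_1$, so $\mathbb EZ_2\le CK_1t$.

The objective in (3) equals $|\xi|^2+\mathcal E(A)+\|A\|_F^2$ plus the error term
$$2\langle\theta,(I-A)\xi\rangle-\big(\langle\xi,A\xi\rangle-\operatorname{Tr}A\big).$$
By Cauchy–Schwarz over $\iota$, this term has absolute value at most
$$2\sqrt{\Lambda Z_2\,\mathcal E(A)}+\Lambda Z_1\le\tfrac12\mathcal E(A)+\Lambda(Z_1+2Z_2).$$
Comparing $\hat A$ with $A^*$ gives
$$\tfrac12\mathcal E(\hat A)+\|\hat A\|_F^2\le\tfrac32\mathcal E(A^*)+\|A^*\|_F^2+2\Lambda(Z_1+2Z_2).$$
Given $Y$, the risk of $\hat AY'$ is $|(I-\hat A)\theta|^2+\|\hat A\|_F^2\le2\mathcal E(\hat A)+\|\hat A\|_F^2$. Taking expectations concludes the proof. ∎

### D.2 Reduction from regression

Complete $(\phi_S)$ to an orthonormal basis of $\mathcal P_k$, and let $\Psi$ be the design matrix. By rotation invariance, its rows have squared norm $N'$. The matrix Chernoff bound [18] gives $\Psi^\top\Psi\succeq nI/2$ except with probability $N'e^{-n/(8N')}$, which is at most $1/n$ for $n\ge d^{k+1}$. On the exceptional event, return zero.

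Otherwise, condition on the inputs. Let $b$ be the coefficient vector of the projection of $f^*$ on $\mathcal P_k$, and let $f_\perp$ be the residual. The least squares coefficients are $b+b'$ plus Gaussian noise of known covariance at most $2I/n$, where $|b'|^2\le\frac2n\sum_if_\perp(x_i)^2$.

Add independent noise to make the covariance exactly $2I/n$. Adding and subtracting a further independent $\mathcal N(0,2I/n)$ vector gives two independent copies with covariance $4I/n$. Apply (3) to their multilinear coordinates multiplied by $\sqrt n/2$, and scale back. Keep the least squares values of the other $O(d^{k-1})$ coordinates.

With $b_0=(\langle f^*,\phi_S\rangle)_S$, Lemma 8 gives, for every $A^*\in\mathcal K$,
$$\mathbb E\|\hat f-f^*\|^2\le C\Big[\|f_\perp\|^2+\langle b_0,(I-A^*)b_0\rangle+\frac{\|A^*\|_F^2+d^{k-1}+\Lambda(K_2\sqrt t+K_1t)}n\Big]+\frac{\|f^*\|^2}n.\tag{12}$$

### D.3 Proof of Theorem 4(b) (translations)

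Let $\ell=\min\{D,p\}$. Let $\mathcal I$ consist of all maps $\iota:[k]\times[\ell]\to[d]$ that are injective on each of the $k$ rows. Each row is a guess at an arithmetic progression in the hidden grid. For $a\in[\ell]^k$, put $S_a=\{\iota(i,a_i):i\in[k]\}$.

Let $\mathcal J$ be the set of ordered pairs $(a,a')$ with $a'-a=j\mathbf 1$ for some integer $j\ne0$. Then $|\mathcal J|=2\sum_{j<\ell}j^k$ lies between $c\ell^{k+1}$ and $\ell^{k+1}$. Writing $E_{S,S'}$ for the matrix units, set
$$A_\iota=\frac1\ell\sum_{(a,a')\in\mathcal J:\ |S_a|=|S_{a'}|=k}E_{S_a,S_{a'}} .$$
Each $k$-set equals $S_a$ for at most $k!$ values of $a$. So the row sums of $A_\iota$ are at most $k!$, its entries are at most $(k!)^2/\ell$, and the sum of its entries is at most $\ell^k$. We may take $K_1=k!$ and $K_2^2=C\ell^{k-1}$. Also $|\mathcal I|\le d^{k\ell}$, which gives the running time. Set
$$\Lambda=\frac{d^k\ell}{k!\,|\mathcal J|}\le \frac{Cd^k}{\ell^k}.$$

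Let $A^*$ replace the value at each $k$-set by the average over the other $d-1$ members of its orbit. To see that $A^*\in\mathcal K$, consider the $d^k(d-1)$ correct guesses
$$z(\iota(i,j))=g_i+jg,\qquad g_1,\dots,g_k\in G,\quad g\in G\setminus\{0\}.$$
Their matrices connect only distinct sets in the same orbit. Fix two such sets $S,S'$ and a pair $(a,a')\in\mathcal J$. Exactly $k!$ correct guesses have $(S_a,S_{a'})=(S,S')$. Indeed, the translation from $S$ to $S'$ determines $g$ because $\ell\le p$, and an ordering of $S$ then determines the $g_i$. Equal weights on the correct guesses, with total $\Lambda$, therefore produce $A^*$.

For an invariant $f^*\in\mathcal P_k$, we have $f_\perp=0$ and $A^*b_0=b_0$. Moreover $\|A^*\|_F^2=N/(d-1)$, and
$$\Lambda(K_2\sqrt t+K_1t)\le Cd^k\ell^{-k}\big(\ell^{k/2}\sqrt{\log d}+\ell\log d\big)\le Cd^k\ell^{-k/2}\log d .$$
Since $p^{k/2}\ge d$, we have $\ell^{k/2}\ge\Gamma(D)$. The result follows from (12). ∎

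### D.4 Proof of Theorem 9 (geometric stability)

Let $\mathcal I$ consist of all injections $\beta:U\to[d]$ with $U\subseteq[d]$ and $|U|=D$. Set
$$A_\beta=\frac12\sum_{S\subseteq U,\ |S|=k}\big(E_{S,\beta(S)}+E_{\beta(S),S}\big),\qquad \Lambda=N\Big/\binom Dk .$$
We may take $K_1=1$ and $K_2^2=\binom Dk$, and $|\mathcal I|\le d^{2D}$. Hence
$$\Lambda(K_2\sqrt t+K_1t)\le Cd^kD^{-(k-1)/2}\log d .$$

Given $h$, let $A^*(S,S')=\mathbb P_{\sigma\sim h}(\sigma(S)=S')$. This matrix is symmetric and stochastic. It equals $\Lambda\,\mathbb E[A_{\sigma|_U}]$ for $\sigma\sim h$ and an independent uniform $D$-set $U$, so it belongs to $\mathcal K$. By definition, $\|A^*\|_F^2=N\gamma(h)$.

Projection onto the span of the $\phi_S$ commutes with permutations, so
$$\langle b_0,(I-A^*)b_0\rangle\le\tfrac12\,\mathbb E_{\sigma\sim h}\|f^*\circ\sigma-f^*\|^2 .$$
Substituting these bounds into (12) proves the theorem. ∎
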